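# WORST-CASE RATES OF CONVERGENCE FOR PARALLEL SHIFTED SOLVES IN THE SYMMETRIC EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted trace minimization algorithm of Sameh and Wisniewski proceeds in rounds, each of which solves $s$ shifted linear systems in parallel. We ask how fast any such method can be guaranteed to reduce the residual of an approximate eigenpair of a symmetric matrix. Arithmetic is exact, the matrix is accessible only through products and shifted solves, and its order and eigenvalue gaps are unrestricted. For deterministic methods the best factor per round is exactly $1/(s+1)$. Random shifts improve this to $O(s^{-2}\log s)$ in expectation. For a fixed number of rounds, with $O(s)$ products and blocks of $O(s)$ columns, no randomized method is better by more than logarithmic factors. For fixed $p$ and $s$, computing $p$ eigenpairs (not necessarily the smallest) takes asymptotically as many deterministic rounds as computing one.

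## 1. Introduction

This paper concerns the cost of computing a few eigenpairs of

$$Ax=\lambda Bx, \tag{1.1}$$

where $A$ and $B$ are real symmetric of order $n$ and $B$ is positive definite. Sameh and Wisniewski [SaWi82, §3] accelerate trace minimization by giving each of the $s$ columns of the iterate its own shift. The $s$ resulting systems can be solved on independent processors, which then communicate to form a new section (a Rayleigh–Ritz step). The local rate is cubic, but global convergence is left to a heuristic choice of shifts. We determine what could be guaranteed with the best possible shifts and the best possible use of the solutions.

We take $B=I$, which suffices for lower bounds, and measure accuracy by

$$\operatorname{res}(x)=\min_{\mu\in\mathbb R}\|Ax-\mu x\|/\|x\|.$$

Our algorithms extend to (1.1) by working with $B^{-1}A$ in the $B$-inner product. The residual is then that of [SaWi82, Thm. 3.1].

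Methods that use only products with $A$ are well understood. If $\|A\|\le1$, the optimal deterministic residual after $m$ products is of order $1/m$ [Kucz86], [Chou87]. Lower bounds for randomized methods on related problems appear in [BHSW20], [CDLL23] and [DeEM26]. These models do not allow a solve with a freely chosen shift, which can be worth arbitrarily many products.

With one shift at a time, global linear convergence is known from the QR algorithm with Wilkinson's shift [DeTr71], [HoPa78]; see [BaGS21] for nonsymmetric matrices. These are upper bounds, and they do not address the value of simultaneous shifts. Multisection [LoPS87] shortens an interval by the factor $s+1$, but it needs Sturm counts, which an iterative solver does not supply. Its optimality for scalar equations [GaMi77], [Siko82] does not settle our question either, since a solve returns a whole vector that depends rationally on the shift. We know of no published lower bound for the setting considered here.

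In §2 we prove lower bounds for deterministic and for randomized methods. In §3 we give algorithms that attain the first exactly and, for a fixed number of rounds, the second up to logarithms. The two cases are compared in §4.

Throughout, $\|\cdot\|$ is the two-norm or the norm of $L^2(\mathbb R)$, logarithms are natural, and $C,C_0$ are absolute constants. The geometric mean of $|f|$ over an interval $I$ is $\mathrm{GM}_I(f)=\exp(|I|^{-1}\int_I\log|f|)$. For $I\subset[-1,1]$ and complex $z$, the mean $\mathrm{GM}_I(\lambda-z)$ is at least $|I|/(2e)$ and at least $|z|-1$. Hence

$$|I|(1+|z|)/13\le \mathrm{GM}_I(\lambda-z)\le 1+|z|. \tag{1.2}$$

Three known theorems will be needed. Let $PW_T$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transforms vanish outside $[-T,T]$. By the Paley–Wiener theorem, these are the real $L^2$ functions that extend to entire functions of exponential type at most $T$.

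**THEOREM 1.1** (Wirtinger). *If $u\in PW_T$ and $\lambda u\in L^2$, then $\|(\lambda-\mu)u\|\ge\frac{\pi}{2T}\|u\|$ for all real $\mu$. For $\mu=0$ the constant is approached by rapidly decreasing $u$.*

*Proof.* The transform of $u(\cdot+\mu)$ lies in $H^1_0(-T,T)$, and the least Dirichlet eigenvalue of this interval is $(\pi/2T)^2$. For the last assertion, approximate $\cos(\pi t/2T)$ by smooth even functions of compact support. □

**THEOREM 1.2** [Scho46]. *Let $\beta$ be the density of a sum of $L\ge2$ independent variables uniform on $[-\frac12,\frac12]$. For every real $c$ and $0\le l<L$,*

$$\sum_{i\in\mathbb Z}\beta(i+c)(i+c)^l=\int\beta(t)t^l\,dt.$$

*Proof.* The left side is continuous and periodic in $c$. Its nonconstant Fourier coefficients vanish, because $\hat\beta$ has zeros of order $L$ at the nonzero multiples of $2\pi$. □

Call a random symmetric matrix *GOE* if its entries on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 elsewhere.

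**THEOREM 1.3** [JiLi15], [BDER16]. *Let $W$ be the Gram matrix of $N$ independent standard Gaussian vectors in $\mathbb R^\nu$, and let $G$ be GOE of order $N$. For each $\delta>0$ there is a $C_\delta$ such that $W$ and $\nu I+\sqrt\nu\,G$ are within total variation distance $\delta$ whenever $\nu\ge C_\delta N^3$.*

## 2. Lower bounds for parallel shifting

**DEFINITION.** Let $k,s,b\ge1$ and $m\ge0$. A *$(k,s,m,b)$-method* knows $n$ and learns about $A$ only through the following operations.

(i) In a *product*, it names a real matrix $F$ with at most $b$ columns and receives $AF$.

(ii) In a *round*, it names shifts $\sigma_1,\dots,\sigma_s$ and real matrices $F_1,\dots,F_s$ with at most $b$ columns each. It then receives all the $(A-\sigma_jI)^{-1}F_j$. Complex shifts are allowed if the list is closed under conjugation. If $A-\sigma_jI$ is singular, the method receives all pairs $(x,c)$ with $(A-\sigma_jI)x=F_jc$, and in particular an eigenvector.

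The method makes at most $m$ products and $k$ rounds, in any order, and returns a real vector $x\ne0$. Storage and all other computation are free. A *randomized* method may also use random numbers; its decisions are assumed measurable.

A step of shifted trace minimization with exact inner solves consists of one round with $b=s+1$ and at most two products. Indeed, the bordered system [SaWi82, (2.20)], with $A$ shifted, is solved by applying the shifted inverse to its right-hand side and to the $s$ columns of the border. The definition also covers Davidson-type trace minimization [SaTo00], rational Krylov methods [Ruhe84] and contour integration [Poli09], when these use no other access to $A$.

We may assume that exactly $k$ rounds are made. Put

$$D=ks+m+2.$$

### 2.1. Deterministic methods

We construct the matrix while the method runs, as in [NeYu83] and [Chou87]. Vectors will be represented by band-limited functions. Each round is answered by multiplying them by a periodic function that vanishes at the shifts. This preserves inner products for the same reason that a new factor in a Riesz product preserves the earlier Fourier coefficients [Zygm59].

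**THEOREM 2.1.** *Let a deterministic $(k,s,m,b)$-method, an order $n\ge3bD$ and a unit vector $y\in\mathbb R^n$ be given. The method may depend on $y$.*

(a) *For every $\eta>0$ there is a symmetric $A$ for which $\operatorname{res}(y)>0$ and*

$$\operatorname{res}(x)\ge(1-\eta)(s+1)^{-k}\operatorname{res}(y).$$

(b) *There is a symmetric $A$ with $\|A\|\le1$ for which*

$$\operatorname{res}(x)\ge\frac{(s+1)^{-k}}{CkD\log D}.$$

*Proof of* (a). Let the method also request $Ay$ at the start and $Ax$ at the end. Fix a nonzero $g_0\in PW_1$ with $(1+|\lambda|)^{D+1}g_0\in L^2$.

Let $\mathcal H\subset\mathbb R^n$ be the span of the real and imaginary parts of all vectors named or received so far. We maintain a number $T$, a function $g\in PW_T$, a degree $d$ and a linear isometry

$$J:\mathcal H\to L^2\oplus L^2\oplus\cdots.$$

Every component of every image will have the form $gP$, with $P$ a real polynomial of degree at most $d$. Initially $\mathcal H=\{0\}$, $T=1$, $g=g_0$ and $d=0$.

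The isometry is extended in two ways. When the method names a vector outside $\mathcal H$, its normalized component orthogonal to $\mathcal H$ is mapped to $g/\|g\|$ in an unused copy of $L^2$. When we wish to return an element outside $J\mathcal H$, its normalized component orthogonal to $J\mathcal H$ is assigned to any unit vector orthogonal to $\mathcal H$. There is always room, since $n\ge3bD$.

To a product with a column $f$ we return $J^{-1}(\lambda Jf)$, and we increase $d$ by one.

In a round, we first extend $J$ to the named columns. We then set

$$Q(\lambda)=\prod_{j=1}^s(\lambda-\sigma_j),\qquad h(\lambda)=\alpha\prod_{j=1}^s\sin T(\lambda-\sigma_j).$$

Both are real on $\mathbb R$, and $h^2$ is a trigonometric polynomial whose frequencies are multiples of $2T$. Choose $\alpha>0$ so that its constant term is 1. For $u,v\in PW_T$, the Fourier transform of $uv$ is continuous and supported in $[-2T,2T]$. It therefore vanishes at every nonzero multiple of $2T$, and

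$$\int h^2uv=\int uv. \tag{2.1}$$

Thus $hJ$ is an isometry. Make the replacements

$$J\leftarrow hJ,\qquad g\leftarrow gh/Q,\qquad T\leftarrow(s+1)T,\qquad d\leftarrow d+s.$$

The function $h/Q$ is entire and bounded on $\mathbb R$. Hence $gP\in PW_T$ still holds for $\deg P\le D+1$. Every component of $Jf$ is now $g$ times a polynomial divisible by $Q$. We may therefore answer a column $f$ with shift $\sigma_j$ by $J^{-1}(Jf/(\lambda-\sigma_j))$, treating real and imaginary parts separately. Multiplication by $h$ commutes with multiplication by $\lambda$, so all earlier answers remain consistent.

At the end, $T=(s+1)^k$ and $d\le D$. Let $A_0=J^*\lambda J$ on $\mathcal H$ and $A_0=0$ on $\mathcal H^\perp$. Put

$$\mathcal K=\{v\in\mathcal H:\lambda Jv\in J\mathcal H\}.$$

Then $JA_0v=\lambda Jv$ on $\mathcal K$. This space contains every vector whose product was requested, and the real and imaginary parts of every solution returned. So our answers satisfy the required equations for any matrix that agrees with $A_0$ on $\mathcal K$.

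It remains to make the shifted matrices nonsingular. Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$, and let $\sigma$ be real. If $(A_0+i\Pi-\sigma I)v=0$, taking the imaginary part of the inner product with $v$ gives $\Pi v=0$. Then $(\lambda-\sigma)Jv=0$, so $v=0$. Thus $\det(A_0+t\Pi-\sigma I)$ is a nonzero polynomial in $t$. Choose a small real $t$ for which no shift is an eigenvalue of $A=A_0+t\Pi$.

On this matrix the method receives exactly the answers given above. Since $x,y\in\mathcal K$, Theorem 1.1 and (2.1) yield

$$\operatorname{res}(x)\ge\frac{\pi}{2(s+1)^k},\qquad 0<\operatorname{res}(y)\le\frac{\|\lambda g_0\|}{\|g_0\|}. \tag{2.2}$$

The last quotient can be made arbitrarily close to $\pi/2$. □

*Proof of* (b). Use the same construction with

$$g_0(\lambda)=\left(\frac{\sin(\lambda/L)}{\lambda/L}\right)^L,\qquad L=\lceil C_0kD\log D\rceil.$$

Each nonzero component of a final image has the form $u=g_0U$. Up to a constant, $U$ is a product of at most $2D$ factors, each of which is either linear or of the form

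$$f(\lambda)=\frac{\sin T'(\lambda-\sigma)}{\lambda-\sigma},\qquad 1\le T'\le T=(s+1)^k.$$

Write $\mathrm{GM}$ for the mean over $[-1,1]$. We claim that every factor satisfies

$$|f(\lambda)|\le12T(1+|\lambda|)\,\mathrm{GM}(f),\qquad\lambda\in\mathbb R. \tag{2.3}$$

For a linear factor this follows from (1.2). For the other kind, let $H=\cosh(T'\operatorname{Im}\sigma)$. Then $|f|\le T'H$ and $|(\lambda-\sigma)f|\le H$, so

$$(1+|\sigma|)|f(\lambda)|\le2HT'(1+|\lambda|).$$

Also $|\sin T'(\lambda-\sigma)|\ge H|\sin T'(\lambda-\operatorname{Re}\sigma)|$. The integral of $\log|\sin|$ over an interval of length $\pi$ is $-\pi\log2$. Hence the geometric mean of $|\sin|$ over any interval of length at least 2 is at least $2^{-1-\pi/2}>1/6$. With (1.2) this gives $\mathrm{GM}(f)\ge H/(6(1+|\sigma|))$, and (2.3) follows.

On $[-1,1]$ we have $g_0\ge5/6$, so Jensen's inequality gives $\mathrm{GM}(U)^2\le\frac12\int_{-1}^1U^2\le\|u\|^2$. Multiplying the inequalities (2.3) and using $|g_0|\le(L/|\lambda|)^L$, we obtain

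$$\int_{|\lambda|>3L}\lambda^2u^2\le\|u\|^2\int_{|\lambda|>3L}\lambda^2(24T|\lambda|)^{4D}\Big(\frac L{|\lambda|}\Big)^{2L}d\lambda\le2(3L)^3(72TL)^{4D}9^{-L}\|u\|^2.$$

Since $T\le D^k$, this is at most $\|u\|^2$ when $C_0$ is large enough. Therefore $\|\lambda u\|^2\le(9L^2+1)\|u\|^2$, and $\|A\|\le4L$ if $t$ is small. Apply the construction to the method that runs the given one on $A/(4L)$. The result then follows from (2.2). □

### 2.2. Randomized methods

The preceding matrix depends on the shifts, and Theorem 3.3 will show that its bound fails for random shifts. The following weaker bound does hold.

**THEOREM 2.2.** *There is an absolute constant $C_0$ with the following property. Let $L=\lceil C_0(kD\log D+\log b)\rceil$ and $n=2^L$. For every randomized $(k,s,m,b)$-method there is a symmetric $A$ of order $n$, with $\|A\|\le1$, such that with probability at least $0.9$,*

$$\operatorname{res}(x)\ge(100L)^{-k-1}(ks)^{-k}.$$

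The proof occupies the rest of this section. The spectrum will consist of clusters within clusters, each level being displaced at random, and a round will uncover only one level. The passage from a randomly rotated matrix to Gram matrices, and the use of matching moments together with Theorem 1.3, follow ideas used for products in [CDLL23].

#### 2.2.1. Choice of the matrix

Put

$$\gamma=\frac1{100ksL},\qquad w_j=\gamma^j,\qquad h_j=w_j/L.$$

Let $c=(c_0,\dots,c_k)$ be uniform on $[0,1)^{k+1}$. Given $c$, let $\xi_0,\dots,\xi_k$ be independent, with $\xi_j=i+c_j$ having probability $\beta(i+c_j)$ as in Theorem 1.2. Let $\mu_c$ be the distribution of $\sum_{j=0}^kh_j\xi_j$.

Denote by $\Gamma_j$ the set of possible values of $\sum_{i<j}h_i\xi_i$, with $\Gamma_0=\{0\}$. It depends only on $c_0,\dots,c_{j-1}$. Since $|\xi_i|\le L/2$,

$$\Big|\sum_{i\ge j}h_i\xi_i\Big|\le w_j. \tag{2.4}$$

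Thus $\mu_c$ is supported on $\Gamma_{k+1}\subset[-1,1]$, which has at most $a=L^{k+1}$ points. Two points of $\Gamma_j$ whose terms first differ at index $i<j$ are at least $h_i-2w_{i+1}>2w_j$ apart.

Fix $c_0,\dots,c_{j-1}$, a complex $\sigma$, and $\delta\le w_j/2$. If $\sigma$ is within $\delta$ of $\Gamma_{j+1}$, it is within $w_j$ of a point $t\in\Gamma_j$, and there is at most one such $t$. In that case $\operatorname{Re}\sigma-t$ is within $\delta$ of $h_j(\mathbb Z+c_j)$. Hence

$$\operatorname{Prob}_{c_j}\{\operatorname{dist}(\sigma,\Gamma_{j+1})<\delta\}\le2\delta/h_j. \tag{2.5}$$

Let $N=bD$ and $\nu=\lceil C_\delta(aN)^3\rceil$, where $C_\delta$ is the constant of Theorem 1.3 for $\delta=10^{-5}$. Put

$$K=(200L/w_k)^{2D},\qquad\kappa=200a^2\nu^2K^2/n.$$

We have $\log(kNDa\nu K)\le C(kD\log(DL)+\log b)$. By the choice of $C_0$ we may therefore assume that $L>4D$ and that

$$(k+1)ND\sqrt\kappa\ \text{ is below any prescribed absolute constant.} \tag{2.6}$$

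Give each $\lambda\in\Gamma_{k+1}$ multiplicity $\nu$, and distribute the remaining dimensions in proportion to $\mu_c$, rounding up or down. The resulting multiplicities satisfy

$$n_\lambda\ge\nu,\qquad\sum n_\lambda=n,\qquad\sum|n_\lambda-n\mu_c(\{\lambda\})|\le3a\nu. \tag{2.7}$$

Let $\Lambda$ be the diagonal matrix with these eigenvalues. Take $A=O\Lambda O^T$, where $O$ is a uniformly distributed orthogonal matrix. We write $E_c(f)=\operatorname{tr}f(\Lambda)$.

**DEFINITION.** A shift $\sigma$ is *$j$-clear* if $\operatorname{dist}(\sigma,\Gamma_j)\ge3w_j$.

A $j$-clear shift is also $(j+1)$-clear, and it is not an eigenvalue. We next show that such shifts are almost blind to $c_j,\dots,c_k$.

**LEMMA 2.3.** *Let $0\le j\le k$, and let $c$ and $c'$ agree in positions $0,\dots,j-1$. Let $f=P/Q^2\neq0$, where $P$ and $Q$ are real polynomials, $\deg P\le2D$, $\deg Q\le D$, and the zeros of $Q$ are $j$-clear. Then $E_c(f^2)>0$, and*

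$$|E_c(f)-E_{c'}(f)|^2\le\kappa E_c(f^2),\qquad|E_c(f^2)-E_{c'}(f^2)|\le\kappa E_c(f^2).$$

*Proof.* Scale $P$ and $Q$ to be products of factors $(\lambda-z)/(1+|z|)$. Let $S$ be the maximum of $|f|$ on the closed discs of radius $2w_j$ about the points of $\Gamma_j$. On these discs $|\lambda|\le3$. Each factor of $P$ has modulus at most 3 there, and each factor of $Q$ has modulus at least $w_j/5$. So $S\le(15/w_k)^{2D}$.

On $[-1,1]$ we have $|Q|\le1$, so $\int f^2d\mu_c\ge\int P^2d\mu_c$. By Theorem 1.2, the last integral is unchanged if each $\xi_i$ is replaced by a sum of $L$ uniform variables. Condition on all these variables but one of those forming $\xi_0$. The argument of $P$ is then uniform on a subinterval of $[-1,1]$ of length $1/L$. Jensen's inequality and (1.2) give $\int P^2d\mu_c\ge(13L)^{-4D}$, whence $S^2\le K^2\int f^2d\mu_c$. By (2.6) and (2.7),

$$E_c(f^2)\ge(nK^{-2}-3a\nu)S^2\ge nS^2/(2K^2). \tag{2.8}$$

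Now expand $f$ about each point of $\Gamma_j$. By (2.4) and Cauchy's estimate, the Taylor remainder after degree $L-1$ is at most $2^{1-L}S$ on the corresponding cluster. The cluster has the same weight, and the same moments of degree less than $L$, under $\mu_c$ and $\mu_{c'}$. Therefore

$$|E_c(f)-E_{c'}(f)|\le(4n2^{-L}+6a\nu)S\le10a\nu S.$$

The same argument applied to $f^2$ gives the bound $10a\nu S^2$. Both assertions now follow from (2.8). □

#### 2.2.2. The information available to the method

Let the method make one extra product and compute the Rayleigh quotient $\mu$ of its output. Then $\operatorname{res}(x)\ge\operatorname{dist}(\mu,\Gamma_{k+1})$. Call a run *lucky* if some shift in some round $j$ is not $j$-clear, or if $\operatorname{dist}(\mu,\Gamma_{k+1})<h_k/100$. Since $h_k/100$ is the bound in Theorem 2.2, it suffices to show that a run is lucky with probability at most $0.1$. A fixed matrix then exists by averaging. A run need only be followed until it becomes lucky, so no singular system arises.

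Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$, and define the $N\times N$ matrices

$$Z(f)=[\,g_i^Tf(\Lambda)g_l\,]_{i,l}.$$

At a given stage, let $Q$ be the monic polynomial whose zeros are all the shifts used so far. Let $d$ be the number of shifts and products so far, and put $\mathcal F=\{P/Q^2:\deg P\le2d\}$. These spaces increase, and their dimension never exceeds $2D+1$. We claim that the run can be simulated from the values of $Z$ on the current $\mathcal F$, together with independent random numbers.

To see this, expose $O$ one vector at a time. Keep an orthonormal basis $u_1,u_2,\dots$ of the span of the vectors named or received, and put $v_i=O^Tu_i$. Given $c$ and the past, $O$ is uniform among the orthogonal matrices with $Ov_i=u_i$ for all $i$. The basis grows in two ways.

(a) If the method names a new direction $u$, then $O^Tu$ is a uniform unit vector orthogonal to the $v_i$. We generate it by orthonormalizing the next unused $g_l$ against them.

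(b) If $\Lambda O^Tf$, or the real or imaginary part of $(\Lambda-\sigma I)^{-1}O^Tf$, introduces a new direction $v$, then $Ov$ is a uniform unit vector orthogonal to the $u_i$. We generate it from independent random numbers.

By induction, each $v_i$ has the form $\sum_lP_l(\Lambda)Q(\Lambda)^{-1}g_l$ with $\deg P_l\le d$. Inner products of such vectors are determined by $Z$ on $\mathcal F$. They determine in turn the new polynomials $P_l$ and the coordinates of every answer in the basis $u_i$. This proves the claim.

We have $Z(f)=\sum_\lambda f(\lambda)W_\lambda$, where the $W_\lambda$ are independent Gram matrices of $N$ Gaussian vectors in $\mathbb R^{n_\lambda}$. Replace them by $n_\lambda I+\sqrt{n_\lambda}\,G_\lambda$, with independent GOE matrices $G_\lambda$. The simulation may proceed arbitrarily if its data become inconsistent.

This replacement changes probabilities by less than $0.01$. Indeed, $a$ independent copies of $W_\lambda$ occur as the diagonal blocks of one Gram matrix of order $aN$, to which Theorem 1.3 applies. The Hellinger affinity $\alpha$ of two distributions is multiplicative, and their total variation distance lies between $1-\alpha$ and $\sqrt{1-\alpha^2}$. So each replacement has affinity at least $(1-10^{-5})^{1/a}$. All of them together have affinity at least $1-10^{-5}$, and hence distance less than $0.01$.

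The entries of $Z$ on and above the diagonal are now independent Gaussian processes. Entry $(i,l)$ has mean $\delta_{il}E_c(f)$ and covariance $(1+\delta_{il})E_c(f\tilde f)$.

#### 2.2.3. Completion of the proof

Fix $j\in\{0,\dots,k\}$ and $c$, and let $c'=(c_0,\dots,c_{j-1},0,\dots,0)$. Stop the simulation as soon as it has named a shift that is not $j$-clear, or has named round $j+1$. For $j=k$, the output $\mu$ takes the place of round $k+1$. We first show that the stopped simulations for $c$ and $c'$ are close.

Reveal $Z$ on a basis $f_1,f_2,\dots$ of the growing space $\mathcal F$, orthonormal for the inner product $E_c(f\tilde f)$. Each $f_t$ is determined by the past, so Gaussian conditioning proceeds as if the basis had been fixed in advance. For one entry $(i,l)$, put

$$\zeta_t=\frac{Z_{il}(f_t)-\delta_{il}E_c(f_t)}{\sqrt{1+\delta_{il}}}.$$

Under $c$, these are independent standard Gaussians. Under $c'$, for a fixed basis, Lemma 2.3 shows that their mean vector has norm at most $\sqrt\kappa$ and that their covariance matrix is within $\kappa$ of the identity in norm. Given the past, $\zeta_t$ therefore has variance in $[1-\kappa,1+\kappa]$ and mean of modulus at most

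$$\sqrt\kappa+2\kappa\big(\|(\zeta_1,\dots,\zeta_{t-1})\|+\sqrt\kappa\big).$$

The relative entropy of the standard Gaussian with respect to this conditional law, averaged under $c$, is at most $CD\kappa$. There are at most $N^2(2D+1)$ such terms. By the chain rule and Pinsker's inequality, the two stopped simulations are within total variation distance $CND\sqrt\kappa$.

For $j<k$, let $\mathcal E_j$ be the event that all shifts in rounds $1,\dots,j$ are $j$-clear and some shift in round $j+1$ is not $(j+1)$-clear. Let $\mathcal E_k$ be the event that all shifts are $k$-clear and $\operatorname{dist}(\mu,\Gamma_{k+1})<h_k/100$. Every lucky run belongs to one of these events, and for fixed $c$ the event $\mathcal E_j$ is determined by the stopped simulation.

The simulation for $c'$ does not depend on $c_j$. Averaging over $c_j$ and using (2.5), we obtain

$$\operatorname{Prob}(\mathcal E_j)\le6sL\gamma+CND\sqrt\kappa\quad(j<k),\qquad\operatorname{Prob}(\mathcal E_k)\le0.02+CND\sqrt\kappa.$$

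Now $6ksL\gamma=0.06$, and by (2.6) the terms involving $\kappa$ total at most $0.01$. Adding the $0.01$ from §2.2.2 gives $0.1$. This proves Theorem 2.2. □

## 3. Computational aspects

We now give algorithms that meet these bounds. They use only real shifts. Suppose that a unit vector $y$ and its product $Ay$ are known, and that $\|(A-\sigma I)y\|\le r$ with $r>0$. Replacing $A$ by $(A-\sigma I)/r$, we may assume

$$\|y\|=1,\qquad\|Ay\|\le1. \tag{3.1}$$

A round computes $x_j=(A-\sigma_jI)^{-1}y$ for $j=1,\dots,s$. It then replaces $y$ by a unit vector of least residual in $\operatorname{span}\{y,x_1,\dots,x_s\}$. Since $Ax_j=y+\sigma_jx_j$, no further product is needed. If a shift is an eigenvalue, we obtain an exact eigenvector, so this case is omitted below.

### 3.1. Equally spaced shifts

**THEOREM 3.1.** *Under* (3.1), *a round with the shifts $\sigma_j=-1+2j/(s+1)$, $1\le j\le s$, yields a vector of residual at most $1/(s+1)$. Hence one product and $k$ rounds reduce the residual of any starting vector by the factor $(s+1)^{-k}$.*

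*Proof.* Put $\sigma_0=-1$, $\sigma_{s+1}=1$, and

$$\phi_j(\lambda)=\frac{\lambda^2-1}{(\lambda-\sigma_j)(\lambda-\sigma_{j+1})},\qquad0\le j\le s,$$

with common factors cancelled. By partial fractions, $u_j=\phi_j(A)y$ lies in the computed space. The sum of the $\phi_j$ telescopes to $s+1$. Thus the $u_j$ are not all zero, and

$$\sum_{j=0}^s(\lambda-\sigma_j)(\lambda-\sigma_{j+1})\phi_j(\lambda)^2=(s+1)(\lambda^2-1).$$

With $\mu_j=(\sigma_j+\sigma_{j+1})/2$, this gives

$$\sum_{j=0}^s\Big(\|(A-\mu_jI)u_j\|^2-\frac{\|u_j\|^2}{(s+1)^2}\Big)=(s+1)(\|Ay\|^2-1)\le0.$$

Some term with $u_j\ne0$ is therefore nonpositive. □

### 3.2. Random shifts

The next lemma says that a round either yields a very accurate vector or yields many moderately accurate ones.

**LEMMA 3.2.** *Assume* (3.1). *Let $\sigma_1,\dots,\sigma_q\in[-1,1]$ be distinct and not eigenvalues, and let $\mathcal K=\operatorname{span}\{x_1,\dots,x_q\}$. Either $\mathcal K$ contains an eigenvector, or $\dim\mathcal K=q$ and, for some $\lambda\in[-2,2]$, the product of the singular values of $(A-\lambda I)|_{\mathcal K}$ is at most $5^q$.*

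*Proof.* Let $Q(\lambda)=\prod(\lambda-\sigma_j)$, so that $\mathcal K=\{P(A)Q(A)^{-1}y:\deg P<q\}$. If $y,x_1,\dots,x_q$ are dependent, the invariant subspace generated by $y$ has dimension at most $q$ and equals $\mathcal K$. So assume that they span a space $\mathcal D$ of dimension $q+1$.

Let $z_i$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$, and let $\bar z_i$ be their projections onto $\mathcal D$. Then

$$\sum_i\|\bar z_i\|^2=q+1,\qquad\sum_{|\lambda_i|\le2}(z_i^Ty)^2\ge\frac34.$$

Hence some eigenpair $(\lambda,z)$ with $|\lambda|\le2$ and $z^Ty\ne0$ has $(z^Ty)^2\ge3\|\bar z\|^2/(4(q+1))$. The vector $\bar z$ is orthogonal to $(A-\lambda I)\mathcal K$, and $\bar z^Ty=z^Ty$. Thus

$$\operatorname{dist}(y,(A-\lambda I)\mathcal K)\ge\sqrt{3/(4(q+1))}.$$

Put $X=[x_1,\dots,x_q]$ and $\operatorname{vol}X=\det(X^TX)^{1/2}$. Since $(A-\lambda I)x_j=y+(\sigma_j-\lambda)x_j$,

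$$\operatorname{dist}(y,(A-\lambda I)\mathcal K)\cdot\operatorname{vol}((A-\lambda I)X)=|Q(\lambda)|\operatorname{vol}[y,X]\le3^q\operatorname{vol}X.$$

The product of the singular values is $\operatorname{vol}((A-\lambda I)X)/\operatorname{vol}X\le3^q\sqrt{4(q+1)/3}\le5^q$. □

Let $s\ge2$ and $q=\lfloor s/2\rfloor$. Under (3.1), a *random round* uses $q$ fixed distinct shifts in $[-1,1]$, together with $q$ independent shifts uniform on $[-36,36]$. The fixed shifts create a large set of favorable points, and the random shifts are likely to hit it. We measure this set by a finite-dimensional form of spectral averaging [BiSo75].

**THEOREM 3.3.** *Assume* (3.1) *and $0<\rho\le1$. The vector $y_+$ produced by a random round satisfies*

$$\operatorname{Prob}\{\operatorname{res}(y_+)>\rho\}\le\exp\Big(-\frac{\rho q^2}{96\log(15/\rho)}\Big). \tag{3.2}$$

*Consequently, for every symmetric $A$ and every starting vector $y$, one product and $k$ random rounds give*

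$$\mathbb E\operatorname{res}(x)\le(Cs^{-2}\log s)^k\operatorname{res}(y).$$

*Proof.* Let $\mathcal K$ be the space of Lemma 3.2 for the fixed shifts. We may assume that every nonzero vector in $\mathcal K$ has residual greater than $\rho$. All the singular values in that lemma then exceed $\rho$. If $l$ of them are at most 15, then $\rho^l15^{q-l}\le5^q$, and so

$$l\ge q/\log(15/\rho). \tag{3.3}$$

Let the orthonormal columns of $V$ be the corresponding $l$ singular vectors in $\mathcal K$. Then $\|AV\|\le17$.

Consider $A_t=A-tVV^T$ for $0\le t\le\rho$. Choose its eigenvalues $\lambda_i(t)$ and orthonormal eigenvectors $z_i(t)$ to be analytic in $t$. Then $\lambda_i'=-\|V^Tz_i\|^2$, and

$$\sum_i|\lambda_i'|=l,\qquad\sum_i\lambda_i^2|\lambda_i'|=\|A_tV\|_F^2\le18^2l.$$

The eigenvalues in $[-36,36]$ therefore move with total speed at least $3l/4$. For the intervals $I_i=(\lambda_i(\rho),\lambda_i(0))$, this gives

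$$\sum_i|I_i\cap[-36,36]|\ge3\rho l/4. \tag{3.4}$$

Let $\sigma$ be neither an endpoint nor a fixed shift, and suppose that it lies in exactly $j$ of the $I_i$. Then $A_\rho-\sigma I$ has $j$ more negative eigenvalues than $A-\sigma I$. Computing the inertia of

$$\begin{bmatrix}A-\sigma I&V\\V^T&\rho^{-1}I\end{bmatrix}$$

from each of its Schur complements, we find that $V^T(A-\sigma I)^{-1}V$ has $j$ eigenvalues greater than $1/\rho$. Thus $\|(A-\sigma I)^{-1}v\|\ge\|v\|/\rho$ on a $j$-dimensional subspace of $\mathcal K$. Let $\mathcal S$ be its image under $(A-\sigma I)^{-1}$. Every nonzero vector of $\mathcal S$ has residual at most $\rho$.

By the resolvent identity,

$$\mathcal S\subset\mathcal K+\operatorname{span}\{(A-\sigma I)^{-1}y\}.$$

If $j\ge2$, then $\mathcal S$ meets $\mathcal K$ in a nonzero vector, contrary to assumption. So the $I_i$ are disjoint. If $j=1$, the single shift $\sigma$ supplies a vector of residual at most $\rho$. By (3.4), each random shift does so with probability at least $\rho l/96$. Together with (3.3), this proves (3.2).

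We always have $\operatorname{res}(y_+)\le1$. Integrating (3.2) over $s^{-2}\le\rho\le1$ gives

$$\mathbb E\operatorname{res}(y_+)\le s^{-2}+96q^{-2}\log(15s^2)\le Cs^{-2}\log s.$$

The last assertion follows by conditioning on each round in turn. □

### 3.3. Several eigenpairs

Deflation would appear to multiply the number of rounds by the number $p$ of vectors wanted. Lemma 3.2 avoids this, because slow progress on one vector provides good starting vectors for the others.

**THEOREM 3.4.** *Let $\|A\|\le1$, $p\le n$, $0<\varepsilon<1$, and $\ell=\log(\sqrt p/\varepsilon)/\log(s+1)$. There is a deterministic method, with $b=p$ and $m=p+1$, that uses at most*

$$\ell+Cp^2(\sqrt\ell+1)$$

*rounds and returns an $n\times p$ matrix $Y$ with $Y^TY=I$, $Y^TAY=\Sigma$ diagonal, and $\|AY-Y\Sigma\|_F\le\varepsilon$.*

*Proof.* We find the columns in turn. Let $A'$ be the compression of $A$ to the orthogonal complement of the columns already accepted. A shifted solve with $A'$ is a bordered system, and so reduces to a solve with $A$ having at most $p$ columns. A unit vector is accepted once its residual for $A'$ is at most $\varepsilon/\sqrt p$. At the end $\|(I-YY^T)AY\|_F\le\varepsilon$, and one product suffices to diagonalize $Y^TAY$.

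Put $t=\lceil\sqrt\ell\rceil+2$, $M=(s+1)^t\ge8$ and $j_*=\lceil\ell/t\rceil$. Say that a subspace has *level* $j$ if $\|(A'-\sigma I)v\|\le M^{-j}\|v\|$ on it for a known $\sigma$. Every subspace has level 0.

We keep a *reserve* subspace whose dimension is at least the number of vectors still wanted. Initially it is any $p$-dimensional subspace, at level 0. When a vector is accepted, we intersect the reserve with its orthogonal complement. This preserves the level and loses at most one dimension.

Each search starts, at the cost of one product, from a unit vector in the reserve. Given a vector of level $j<j_*$, apply Lemma 3.2 with $q=p$ and $r=M^{-j}$. This takes at most $p$ rounds, and there are two cases.

(i) If $\mathcal K$ contains a vector of residual at most $r/M$, that vector has level $j+1$.

(ii) Otherwise all the singular values in the lemma, in the original scale, exceed $r/M$. The largest is then at most $5^pM^{p-1}r$. Hence, on $\mathcal K$,

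$$\|(A'-\sigma I)v\|\le(5^pM^{p-1}+2)r\|v\|\le M^{2p}r\|v\|.$$

Make $\mathcal K$ the reserve, at level $\max(j-2p,0)$. Then bring the current vector to level $j+1$ by $t$ rounds of Theorem 3.1.

There are at most $pj_*$ steps altogether. The levels at which case (ii) occurs lie in $[0,j_*-1]$. They increase strictly, except that after an acceptance they may fall by at most $2p$. So case (ii) occurs at most $j_*+(p-1)(2p+1)\le j_*+2p^2$ times. The total number of rounds is at most

$$p^2j_*+t(j_*+2p^2)\le\ell+Cp^2(\sqrt\ell+1).\qquad\square$$

## 4. Comparison of the bounds

Theorems 2.1(a) and 3.1 show that the best deterministic guarantee for $k$ rounds, relative to the starting residual, is exactly $(s+1)^{-k}$. This is so for every $m\ge1$ and every block size.

To compare the deterministic and randomized cases, let $\|A\|\le1$, $m=s\ge2$ and $b\le s+1$. The products alone give a residual of order $1/s$, as in [Kucz86]. Indeed, unless the Lanczos process finds an eigenvector, two of its $s$ Ritz values lie within $2/(s-1)$ of each other. The residual vectors of the two Ritz pairs are parallel, so some combination of the Ritz vectors has residual at most $1/(s-1)$. Starting from this vector, Theorems 3.1 and 3.3 give the upper bounds in Table 1. Theorems 2.1(b) and 2.2 give the lower bounds.

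**TABLE 1.** *Best worst-case (expected) residual after $k$ rounds and $s$ products, over all orders $n$ and all symmetric $A$ with $\|A\|\le1$. Factors depending only on $k$ are omitted.*

| Method | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $s^{-k-1}/\log s$ | $s^{-k-1}$ |
| Randomized | $s^{-2k-1}/(\log s)^{k+1}$ | $s^{-2k-1}(\log s)^k$ |

Thus randomization doubles the exponent gained in each round. The gain comes from the shifts alone, since the algorithm of §3.2 uses no random vectors. Its constants have not been optimized, and they give an advantage only for large $s$.

Now fix $p$, $s$ and $b\ge p$, and let $\varepsilon\to0$. Allow a number of products between $p+1$ and a fixed power of $\log(1/\varepsilon)$. By Theorems 2.1(b) and 3.4, the number of deterministic rounds needed for $p$ orthonormal vectors of residual at most $\varepsilon$ is

$$(1+o(1))\frac{\log(1/\varepsilon)}{\log(s+1)}.$$

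In this worst-case sense, $s$ simultaneous shifts save exactly a factor $\log_2(s+1)$ over the best sequential method. This is consistent with the speedup proportional to $s$ in [SaWi82, §4], which compares parallel and sequential executions of the same algorithm. In the same regime, Theorem 2.2 shows that randomized methods need at least a constant times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds. No shift strategy, therefore, can make the cubic convergence of trace minimization hold uniformly over all matrices.

Some questions remain open. For fixed $s$, our randomized upper and lower bounds differ by a factor $\log\log(1/\varepsilon)$. The matrices of Theorem 2.2 have order exponential in $L$, whereas order $3bD$ suffices in Theorem 2.1. Finally, the lower bounds apply in particular to the smallest eigenpairs, but the algorithms of §3 do not control which eigenpairs they find.
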